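# The Patience Needed to Overturn a Convention: One Rational Player among Uniformly Matched Learners

Claude

*Autonomous unpublished manuscript*

One rational player and $N-1$ myopic learners are matched uniformly at random to play a symmetric $2\times2$ coordination game. The learners start at an equilibrium that is Pareto inferior and risk dominated. Ellison (1997) gave conditions under which the rational player tries to move them if his discount factor $\delta$ is close enough to one. This paper determines how close. Let $\mu<1/2$ be the belief at which a learner switches. Under fictitious play with bounded prior weights, the required horizon $1/(1-\delta)$ is $\exp\Theta(N^\beta)$, where $\beta=1-\ln(1-\mu)/\ln(2-\mu)$. No convergence hypothesis is needed. With a memory of even length $k$, initially filled with the old convention, the horizon is $\exp\Theta(N)$ if $\mu>1/k$ and $\Theta(\ln N/\ln\ln N)$ if $\mu<1/k$. *Journal of Economic Literature* Classification Number: C7.

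## 1. INTRODUCTION

Models of learning usually suppose that players ignore the effect of their actions on what others will do later. The customary defense is that each player is a small part of a large, randomly matched population.[1] Ellison (1997) showed that contagion limits this defense, since a player's opponents pass on what he teaches them.

Ellison's main theorem (his Proposition 2) concerns myopic learners who begin at the Pareto inferior, risk dominated equilibrium of a coordination game. Their beliefs must be monotonic and asymptotically majoritarian, and must lead the population almost surely to a pure equilibrium from every initial history. Under these conditions, for any population size $N$, a single rational player abandons myopic play once his discount factor $\delta$ is sufficiently near one.

The theorem leaves two matters open. First, it gives no estimate of the necessary patience. This matters because Ellison's Proposition 3 reaches the opposite conclusion when $\delta$ is fixed and $N$ grows, and he studies the boundary between the two cases by simulation. Second, he verifies the convergence hypothesis only for finite memory rules, and not for fictitious play itself.

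This paper settles both matters for uniform matching, up to a constant factor in the exponent. Let $\mu<1/2$ be the probability of the better action that makes a player indifferent. Suppose that the learners use fictitious play with bounded prior weights and give weight $t^\alpha$ to their period $t$ observation, where $\alpha\ge0$. The classical rule is $\alpha=0$. Put

$$\beta=1+\frac{\ln\bigl(1/(1-\mu)\bigr)}{(1+\alpha)\ln(2-\mu)}. \tag{1}$$

The main result is that, for a constant $C$, manipulation pays whenever $1/(1-\delta)\ge\exp(CN^\beta)$, while for large $N$ every deviation from myopia loses whenever $1/(1-\delta)\le\exp(N^\beta/C)$. A population whose size is a small power of the *logarithm* of the horizon is therefore enough to justify myopia.

The proof has two main ingredients. One identifies the fastest rate at which any sequence of matchings can spread the new action. The other shows that a rational player who randomizes suitably keeps the population from lingering between the two equilibria. This replaces the convergence hypothesis.

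The paper also treats the other rules that Ellison considers, finite memory and exponential weighting, for the parameter ranges given in Section 5. The required horizon is exponential in $N$ when a learner needs two sightings of the new action to adopt it. It is of order $\ln N/\ln\ln N$ when one sighting makes him adopt it for at least two periods.

Later work has shown in considerable generality that learning rules can be exploited, and has calculated the fraction of committed players needed to tip a large population.[2] To my knowledge, matching bounds on the patience that Ellison's theorem requires have not been obtained.

> [1] See Fudenberg and Kreps (1993). Fudenberg and Takahashi (2011) analyze stochastic fictitious play when players see only their own matches.
>
> [2] On exploitation see Schipper (2022), Vundurthy et al. (2021), and Shah and Marden (2026). On committed minorities see Centola et al. (2018) and Wyse and Foxall (2024). A single player is invisible in the mean field limit used in the last of these papers.

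## 2. MODEL

The setting is that of Ellison (1997) with uniform matching. There are $N\ge4$ players, with $N$ even. In each period $t=1,2,\ldots$ a perfect matching is drawn uniformly, independently of the past and of the actions chosen for that period. Each pair plays the following game.

| | A | B |
|---|---|---|
| **A** | $a,a$ | $c,d$ |
| **B** | $d,c$ | $b,b$ |

Throughout, $a>d$, $b>c$, $a>b$, and

$$\mu=\frac{b-c}{(a-d)+(b-c)}<\frac12 .$$

Thus $(A,A)$ is Pareto superior and risk dominant. Matching is anonymous, and a player observes only the actions in his own match.

Let $x_{i,t}$ be the indicator that player $i$ plays $A$ in period $t$, and $y_{i,t}$ the indicator that he sees $A$. Players $1,\ldots,N-1$ are *learners*. Write $m_t$ for the number of learners who play $A$, and put $n_t=m_t+x_{N,t}=\sum_{i\le N}y_{i,t}$. Let $\mathcal F_t$ describe everything through the choice of period $t$ actions, excluding the period $t$ matching. Then

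$$P(y_{i,t}=1\mid\mathcal F_t)=\frac{n_t-x_{i,t}}{N-1}. \tag{2}$$

Under every rule considered here, a learner plays $B$ until he has seen $A$.

Player $N$ is rational. He has discount factor $\delta\in(0,1)$, *horizon* $H=1/(1-\delta)$, and period $t$ payoff $\pi_t$. Myopic play, which means always playing $B$, earns him $b$ in each period. The gain from any other strategy is

$$\Gamma=E\sum_{t\ge1}\delta^{t-1}(\pi_t-b).$$

Say that *manipulation is profitable* if some strategy has $\Gamma>0$. Say that *myopia is optimal* if $\Gamma<0$ for every strategy under which he plays $A$ with positive probability. Statements about the order of the "required horizon" abbreviate a pair of bounds, one for each property.

Three elementary observations will be used repeatedly.

First, $\pi_t-b\ge-\Lambda$, where $\Lambda=b-\min\{c,d\}>0$. Checking the four outcomes also gives $\pi_t-b\le(a-c)y_{N,t}-(b-c)x_{N,t}$, so

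$$\Gamma\le\sum_{t\ge1}\delta^{t-1}\Bigl[(a-c)\frac{Em_t}{N-1}-(b-c)Ex_{N,t}\Bigr]. \tag{3}$$

Second, to show that myopia is optimal it suffices to consider pure strategies that at some point play $A$. Player $N$ sees only $B$ until he deviates, so such a strategy first plays $A$ at a deterministic date $t^*$, and $m_t=0$ for $t\le t^*$.

Third, the set consisting of player $N$ and the learners who have seen $A$ at most doubles in each period. Hence at most $2^j$ learners have played $A$ by date $t^*+j$.

The letter $C$ denotes a positive constant that may change from line to line. It depends only on the payoffs and the parameters of the learning rule ($\alpha$ and $w$, or $k$, below).

## 3. THE SPEED OF CONTAGION: AN ILLUSTRATION

An informal calculation explains the exponent (1). It is not used in the proofs. Take $a=2$, $b=1$, and $c=d=0$, so that $\mu=1/3$, and let the learners use classical fictitious play.

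Suppose that $\ell$ learners have been converted to $A$ by date $t$, and imagine that we can choose the matchings. A convert stays converted if he meets other converts one third of the time. This leaves $2\ell/3$ converts free to meet outsiders in each period. An outsider who has seen only $B$ until date $t$, and sees only $A$ afterward, switches at date $3t/2$. The number of converts is thus multiplied by $5/3$ whenever the date is multiplied by $3/2$. It reaches $N$ after about

$$N^{\ln(3/2)/\ln(5/3)}\approx N^{0.79}$$

periods.

Random matching rarely behaves in this way. Late in the process a positive fraction of the population must be matched atypically, which has probability $e^{-\Theta(N)}$ in each period. This suggests that success has probability $\exp(-\Theta(N^{\beta}))$ with $\beta\approx1.79$, and that the horizon must be comparable to the reciprocal.

To prove this, one must show that no schedule is substantially faster, that partial contagions cannot repay a deviation, and that failed attempts are not too costly.

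## 4. A SHARP MANIPULATION THEOREM

### 4.1. *Properties of the Learning Process*

Fix $\alpha\ge0$ and $w>0$. Put $\omega_t=t^\alpha$ and $W_t=\sum_{s\le t}\omega_s$, with $W_0=0$. For positive integers $t$ and $j$,

$$\frac{t\omega_t}{1+\alpha}\le W_t\le t\omega_t,\qquad W_{jt}\ge jW_t. \tag{4}$$

Under *weighted fictitious play*, learner $i$ best responds in period $t$ to the belief that $A$ has probability

$$\frac{w_i^A+\sum_{s<t}\omega_sy_{i,s}}{w_i^A+w_i^B+W_{t-1}}.$$

The nonnegative prior weights may differ across learners. They satisfy $0<w_i^A+w_i^B\le w$ and make $B$ the strict best response in period 1. Thus $\theta_i=\mu(w_i^A+w_i^B)-w_i^A$ lies in $(0,w]$. Define the *score*

$$z_{i,t}=\sum_{s<t}\omega_s(y_{i,s}-\mu)-\theta_i.$$

Learner $i$ plays $A$ if $z_{i,t}>0$ and $B$ if $z_{i,t}<0$. At a tie he makes an independent draw from a fixed, possibly degenerate, mixed action.

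Write $\rho=1/(1-\mu)$ and $\gamma=\ln(2-\mu)/\ln\rho$. Then

$$\beta-1=\frac1{(1+\alpha)\gamma},\qquad 1+\rho=(2-\mu)\rho.$$

The first lemma concerns matching alone and holds for any learning rules. A *request* of size $h=p+r\ge1$ names three disjoint sets of players, of sizes $2p$, $r$, and $r$. It is *met* if the first set is matched internally and the second is matched with the third.

**LEMMA 1.** *(a) A request of size $h$ is met with probability at least $(h/(2eN))^h$, which is at least $4^{-N}$.*

*(b) Given $\mathcal F_t$, any $j\le N/2$ specified players all see $A$ in period $t$ with probability at most $(2n_t/N)^{j/2}$.*

*Proof.* (a) There are at least $p!\,r!\ge h!/2^h\ge(h/(2e))^h$ admissible ways to pair the named players. They are mutually exclusive, and each has probability at least $N^{-h}$. The function $h\ln(2eN/h)$ increases on $(0,2N]$. Since $h\le N/2$, the bound is at least $(4e)^{-N/2}\ge4^{-N}$.

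(b) Repeatedly reveal the partner of a specified player whose partner is still unknown. This takes at least $\lceil j/2\rceil$ steps. In each of the first $\lceil j/2\rceil$ steps the partner is uniform on at least $N-j\ge N/2$ players, of whom at most $n_t$ play $A$. QED

The next lemma shows that the schedule of Section 3 cannot be beaten by more than a constant factor.

**LEMMA 2.** *Under weighted fictitious play, for every strategy of player $N$ and every realization, $m_t\le Ct^{(1+\alpha)\gamma}$ for all $t$.*

*Proof.* The idea is to compare the amount of $A$ that each player shows to others with the amount he must have been shown.

For $v>0$, let $t(v)$ be the period with $W_{t(v)-1}<v\le W_{t(v)}$. Define

$$X_i(v)=\int_0^vx_{i,t(u)}\,du,\qquad Y_i(v)=\int_0^vy_{i,t(u)}\,du.$$

Then $\sum_{i\le N}(X_i(v)-Y_i(v))=0$. A learner who plays $A$ in period $s$ has $Y_i(W_{s-1})\ge\mu W_{s-1}$. Set $u_i=W_{s-1}$ for the first such $s$, and $u_i=\infty$ if there is none. We claim that every learner satisfies

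$$X_i(v)-Y_i(v)\le(2-\mu)(v-u_i)^+-(v-u_i/\rho)^++\mu\,\omega_{t(v)}\mathbf 1\{u_i<v\}. \tag{5}$$

This is immediate if $u_i=\infty$. If $v\le u_i<\infty$, then $X_i(v)=0$ and

$$Y_i(v)\ge\bigl(\mu u_i-(u_i-v)\bigr)^+=(v-u_i/\rho)^+,$$

which gives (5).

If $v>u_i$, let $s\le t(v)$ be the latest period in which $i$ plays $A$. Since $X_i(v)\le W_s-u_i$,

$$Y_i(v)\ge\mu W_{s-1}\ge\mu\bigl(u_i+X_i(v)-\omega_{t(v)}\bigr).$$

Together with $X_i(v)\le v-u_i$, this gives $X_i(v)-Y_i(v)\le(1-\mu)v-u_i+\mu\omega_{t(v)}$, which is (5).

Now put $\Phi(v)=\sum_{i<N}(1-u_i/v)^+$. If $u_i<v$, then $1-u_i/(\rho v)>\mu$. Hence

$$\mu\,\#\{i<N:u_i<v\}\le\Phi(\rho v). \tag{6}$$

Sum (5) over the learners, add $X_N(v)-Y_N(v)\le v$, and divide by $v$. With $\chi(v)=\omega_{t(v)}/v$, inequality (6) gives

$$(1-\chi(v))\,\Phi(\rho v)\le(2-\mu)\Phi(v)+1.$$

Because $1+\rho=(2-\mu)\rho$, it follows that

$$(1-\chi(v))\bigl(\Phi(\rho v)+\rho\bigr)\le(2-\mu)\bigl(\Phi(v)+\rho\bigr). \tag{7}$$

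By (4), $\chi(v)\le Cv^{-1/(1+\alpha)}$ for $v\ge1$. Choose a constant $v_0\ge1$ such that $\chi\le1/2$ on $[v_0,\infty)$. The product $\prod_{j\ge0}(1-\chi(\rho^jv_0))^{-1}$ converges. Also $\Phi(v_0)\le2^{t(v_0)}$, by the doubling bound of Section 2. Iterating (7) gives $\Phi(\rho^jv_0)\le C(2-\mu)^j$.

Since $\Phi$ is nondecreasing, $\Phi(v)\le Cv^\gamma$ for all $v\ge1$. Finally, (6) and (4) give $m_t\le\Phi(\rho W_t)/\mu\le Ct^{(1+\alpha)\gamma}$. QED

This rate can be attained.

**LEMMA 3.** *Under weighted fictitious play there are an integer $T\le CN^{\beta-1}$ and a deterministic sequence of requests for periods $1,\ldots,T$ with the following property. If player $N$ plays $A$ in these periods and all the requests are met, every learner has a positive score in period $T+1$.*

It remains to control failed attempts. If the population stayed divided forever, player $N$ could suffer a permanent loss outweighing his small chance of success.

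For $T\ge2$, let $\sigma^T$ be the following strategy. Play $A$ through period $T$. Afterward, copy the last two opponents if they played the same action, and toss a fair coin if they did not.

Say that play is *settled* in period $t>T$ if $y_{N,t-2}$, $y_{N,t-1}$, and all the $x_{i,t}$ with $i<N$ are equal. Everyone then plays and sees the same action, and every score moves strictly to that action's side of zero. Settled play therefore remains settled on the same action forever.

**LEMMA 4.** *Suppose that the learners use weighted fictitious play and player $N$ uses $\sigma^T$. For every integer $M\ge2$ with $M^6\ge T$, the probability that play is not settled in period $6M^6$ is at most $CN^4/M$.*

The reason is that unsettled play confines the sum of the scores to a narrow band, while a statistically undetectable bias in the coin would push that sum across the band. Lemmas 3 and 4 are proved in the Appendix.

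### 4.2. *The Theorem*

**PROPOSITION 1.** *In the model of Section 2, suppose that the learners use weighted fictitious play with exponent $\alpha\ge0$ and prior weights bounded by $w$, and that all strictly prefer $B$ initially. Let $\beta$ be given by* (1). *There is a constant $C$, depending only on the payoffs, $\alpha$, and $w$, such that:*

1. *For every even $N\ge4$, manipulation is profitable whenever $H\ge\exp(CN^\beta)$.*
2. *For every even $N\ge C$, myopia is optimal whenever $H\le\exp(N^\beta/C)$.*

*Proof.* (1) Take $T$ from Lemma 3 and let player $N$ use $\sigma^{T+2}$. By Lemma 1(a), all the requests are met with probability at least

$$p=4^{-NT}\ge\exp(-CN^\beta).$$

In that event play is settled on $A$ in period $T+3$.

Put $M=\lceil C_1N^4/p\rceil$ and $L=M^6$. If the constant $C_1$ is large enough, then $L\ge T+2$, and by Lemma 4 play is unsettled in period $6L$ with probability at most $(a-b)p/(2\Lambda)$. Play that is settled on $B$ pays exactly $b$. Hence $E(\pi_t-b)\ge(a-b)p/2$ for every $t\ge6L$, and

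$$\Gamma\ge-6L\Lambda+\tfrac12(a-b)\,p\,\delta^{6L}H.$$

For $H\ge12L$ we have $\delta^{6L}\ge1-6L/H\ge1/2$. So $\Gamma>0$ whenever $H\ge CL/p$. Since $L/p\le CN^{24}p^{-7}\le\exp(CN^\beta)$, part 1 follows.

(2) Fix a pure strategy that first plays $A$ at date $t^*$. Let $\nu=\mu/(1+\alpha)$. Choose $\epsilon\in(0,1/4)$ so small that $\zeta=2(2\epsilon)^{\nu/2}$ satisfies

$$\zeta\le\tfrac12,\qquad 2\zeta(a-c)\le\tfrac12(b-c).$$

Put $K=\lfloor\epsilon N\rfloor$, and take $N$ large enough that $K\ge\epsilon N/2$. Let $\tau$ be the first period with $m_t\ge K$. For $s<\tau$ we have $n_s\le K\le\epsilon N$.

Fix $t\ge2$ and a set $J$ of at most $K$ learners. A learner who plays $A$ in period $t$ has seen $A$ at least $\mu W_{t-1}/\omega_{t-1}\ge\nu(t-1)$ times. So if every member of $J$ plays $A$ in period $t$, there is a set $Q\subseteq J\times\{1,\ldots,t-1\}$ with $|Q|\ge\nu|J|(t-1)$ on which $y_{i,s}=1$.

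For a fixed $Q$, apply Lemma 1(b) period by period, noting that $\{\tau>s\}\in\mathcal F_s$. This gives

$$P(y_{i,s}=1\text{ on }Q,\ \tau\ge t)\le(2\epsilon)^{|Q|/2}.$$

There are at most $2^{|J|(t-1)}$ sets $Q$. Therefore

$$P(\text{all of }J\text{ play }A\text{ in period }t,\ \tau\ge t)\le\zeta^{|J|(t-1)}. \tag{8}$$

We use (8) twice. By Lemma 2, for large $N$ there is an integer $T_0\ge N^{\beta-1}/C$ such that $\tau>T_0$ in every realization. Summing (8) over the sets $J$ of size $K$ gives, for large $N$ and a constant $C_2$,

$$P(\tau<\infty)\le2^N\sum_{t>T_0}2^{-K(t-1)}\le2^{N+1-KT_0}\le\exp(-N^\beta/C_2). \tag{9}$$

Applying (8) to single learners gives

$$\frac{Em_t}{N-1}\le\zeta^{t-1}+P(\tau<\infty)\qquad(t\ge2).$$

Insert this in (3) for $t>t^*$, and count only the cost of the first deviation. Since $\sum_{t\ge2}\zeta^{t-1}\le2\zeta$,

$$\Gamma\le\delta^{t^*-1}\Bigl[-\tfrac12(b-c)+(a-c)H\exp(-N^\beta/C_2)\Bigr].$$

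This is negative if $N$ is large and $H\le\exp(N^\beta/(2C_2))$. QED

*Remarks.* (1) The proof also determines the rational player's power to change the convention. By Lemmas 1(a) and 3 and inequality (9), the supremum over his strategies of the probability that play converges to $A$ is $\exp(-\Theta(N^\beta))$.

(2) Suppose that all $N$ players are rational and each is supposed to follow weighted fictitious play. A unilateral deviator faces exactly player $N$'s problem. This profile is therefore a Nash equilibrium of the repeated matching game in the range of part 2, and is not one in the range of part 1.

(3) Ellison's simulations suggest that manipulation is easier when risk dominance is strong and when recent experience is weighted heavily. Formula (1) quantifies both effects, as Table I shows. The constants have not been optimized, so the proposition does not give numerical thresholds at the population sizes he simulates.

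**TABLE I.** The exponent $\beta$ when $b=1$ and $c=d=0$

| Payoff $a$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| $\alpha=0$ | 1.79 | 1.38 | 1.25 | 1.15 |
| $\alpha=1$ | 1.40 | 1.19 | 1.12 | 1.07 |

(4) No bound depending only on $N$ and the payoffs can cover all the rules in Ellison's theorem. With a $k$ period memory initially filled with $B$, no learner plays $A$ before date $t^*+\mu k$. By (3), the required horizon tends to infinity with $k$ even when $N$ is fixed.

## 5. LEARNERS WITH SHORT MEMORIES

The required horizon in Proposition 1 is superexponential because experience accumulates while the contagion spreads. This section considers learners who forget. The rules may differ across learners and need not be monotonic. Both propositions are proved in the Appendix.

Two examples should be kept in mind. Under *$k$ period memory*, a learner's belief is the frequency of $A$ in his last $k$ observations, and his initial memory contains only $B$. Under *exponential weighting* with $\lambda\in(0,1)$, his belief starts at zero and follows $\eta_{t+1}=\lambda\eta_t+(1-\lambda)y_{i,t}$.

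### 5.1. *When Two Sightings Are Needed*

Fix an even $k$ and consider two conditions on every learner.

- **(S)** In any period $t>k$, he plays $A$ if his last $k$ observations do not contain two consecutive $B$'s.
- **(T)** He plays $A$ only if he has seen $A$ at least twice in the last $k$ periods.

Both hold for $k$ period memory when $1/k<\mu<1/2$. They also hold, with $k$ large, for exponential weighting when $1-\lambda<\mu<\lambda/(1+\lambda)$. Indeed, the belief is at least $\lambda(1-\lambda^k)/(1+\lambda)$ in the situation described in (S), and at most $1-\lambda+\lambda^k$ after fewer than two recent sightings.

**PROPOSITION 2.** *In the model of Section 2 there is a constant $C$, depending only on the payoffs and $k$, such that:*

1. *Under* (S), *always playing $A$ leads almost surely to everyone playing $A$ forever, and has $\Gamma>0$ whenever $H\ge e^{CN}$.*
2. *Under* (T), *myopia is optimal whenever $N\ge C$ and $H\le e^{N/C}$.*

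### 5.2. *When One Sighting Is Enough*

**PROPOSITION 3.** *In the model of Section 2, suppose that each learner plays $B$ until he first sees $A$, and plays $A$ whenever he has seen it in either of the last two periods. For all sufficiently large $N$, myopia is optimal if*

$$H\le\frac{\ln N}{2\ln\ln N},$$

*and manipulation is profitable if*

$$H\ge\frac{9\ln N}{\ln\ln N}.$$

The hypothesis holds for $k$ period memory when $k\ge2$ and $\mu<1/k$, and for exponential weighting when $\mu<\lambda(1-\lambda)$.[3] It covers the rows with $a\ge4$ in Ellison's Table III, where the simulated discount factors rise only slowly with $N$.

> [3] The threshold $1/k$ is familiar from sampling best response dynamics; see Sandholm (2001) and Oyama, Sandholm, and Tercieux (2015). The logarithmic spreading time behind Proposition 3 is that of a rumor (Pittel, 1987). The exponential waiting time behind Proposition 2 is typical of escape from a stable state in a large population (Benaïm and Weibull, 2003).

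## 6. CONCLUSION

Under uniform matching, the patience needed to move a population to the efficient, risk dominant equilibrium depends sharply on how its members treat old evidence. For the short memory rules studied here, the horizon is less than logarithmic in $N$ when one sighting suffices, and exponential when two are needed. Under fictitious play Ellison's conclusion holds without a convergence assumption, but only at horizons $\exp\Theta(N^\beta)$ with $\beta>1$.

The leading constants remain undetermined. Local interaction is also left open. Lemma 2 applies to every sequence of matchings, but the probability estimates use uniformity.

## APPENDIX

*Proof of Lemma 3.* Summation by parts and the monotonicity of the weights give the following fact:

$$\sum_{s=j}^te_s\ge-1\ \text{ for all }j\in(t',t]\quad\Longrightarrow\quad\sum_{s=t'+1}^t\omega_se_s\ge-\omega_t. \tag{10}$$

The schedule maintains a designated set of *converts*, all with positive scores. Their scores rise whenever they are matched among themselves.

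*The first converts.* As in Ellison's proof, match player $N$ alternately with learners 1 and 2. Apply (10) to $e_s=y_{i,s}-1/2$. After period $t$ both scores are at least $(1/2-\mu)W_t-\omega_t-w$. By (4), this is positive at some date $t'$ independent of $N$.

If $N\ge6$, next keep 1 and 2 together and alternate player $N$ between 3 and 4. Their scores after period $t$ are at least $(1/2-\mu)W_t-W_{t'}/2-\omega_t-w$. This too is positive at a date independent of $N$.

Put $g=\lceil2\cdot8^\alpha\rceil$, and match the converts among themselves until a constant date $t_0\ge\max\{g,w\}$. There are now $\ell_0=\min\{4,N-2\}$ converts.

*A stage of growth.* Suppose that after period $t_j\ge t_0$ there are $\ell_j$ converts, with $\ell_j$ even and $4\le\ell_j<N-2$. Let $r$ be the largest even integer not exceeding $\min\{(1-\mu)\ell_j,\ N-2-\ell_j\}$. Choose $r$ other learners as recruits. Let $t_{j+1}$ be the first $t$ with

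$$(1-\mu)W_t>W_{t_j+g}+w. \tag{11}$$

By (4), $(1-\mu)W_{8t_j}\ge2W_{2t_j}>W_{t_j+g}+w$. Hence $t_j+g<t_{j+1}\le8t_j$.

For the first $g$ periods of the stage, match the converts among themselves. Their scores then exceed $(1-\mu)g\omega_{t_j}\ge\omega_{t_{j+1}}$.

In each remaining period through $t_{j+1}$, take the next $\ell_j-r$ converts in a fixed cyclic order and match them among themselves. Match the other $r$ converts with the recruits. In any $h$ consecutive such periods, each convert meets another convert at least $\lfloor h(\ell_j-r)/\ell_j\rfloor\ge\mu h-1$ times. By induction on the period and (10), applied to $e_s=y_{i,s}-\mu$, every convert's score stays positive.

The recruits therefore see $A$ in all of these periods. After period $t_{j+1}$ their scores are at least $(1-\mu)W_{t_{j+1}}-W_{t_j+g}-w$, which is positive by (11). We may set $\ell_{j+1}=\ell_j+r$.

*The total duration.* By (4) and the minimality of $t_{j+1}$,

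$$\rho W_{t_j}\le W_{t_{j+1}}\le\rho(W_{t_j+g}+w)+\omega_{t_{j+1}}\le\rho W_{t_j}(1+C/t_j).$$

The first inequality implies $t_j\ge\rho^{j/(1+\alpha)}$, so $\sum_j1/t_j\le C$. The last then implies $W_{t_j}\le C\rho^j$.

Unless $\ell_{j+1}=N-2$, we have $\ell_{j+1}\ge(2-\mu)\ell_j-2$, or equivalently

$$\ell_{j+1}-2\rho\ge(2-\mu)(\ell_j-2\rho).$$

Since $4>2\rho$, we reach $\ell_J=N-2$ at an index $J$ with $(2-\mu)^J\le CN$. (For $N\le6$, $J=0$.) Thus $W_{t_J}\le CN^{1/\gamma}$, and $t_J\le CN^{\beta-1}$.

Finally, through period $T=4t_J$, match the converts among themselves and match the last learner with player $N$. That learner's score becomes at least $(1-\mu)W_{4t_J}-W_{t_J}-w>0$. Each period's instruction is a request fixed in advance. QED

*Proof of Lemma 4.* Put $L=M^6$ and $\kappa=M^{-5}$. For $r=0,\ldots,M$, let process $r$ be the one in which player N's coin selects $A$ with probability $q_r=1/2+r\kappa$. Process 0 is the true one.[4]

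Run all the processes with the same matchings and tie breaking draws. Implement the coin with common independent uniform variables $\xi_t$, so that it selects $A$ when $\xi_t\le q_r$. Let $U^r$ be the event that process $r$ is not settled in period $6L$. Define

$$S^r_t=\sum_{i<N}z^r_{i,t},\qquad \bar S^r=\frac1L\sum_{t=4L+1}^{5L}S^r_t.$$

*Step 1: Unsettled play has a small total score.* Fix $r$ and suppress it. For distinct learners $i$ and $j$, let $D_t=z_{i,t}-z_{j,t}$. Its increment has absolute value at most $\omega_t$. By (2), the increment has conditional mean $-\omega_t(x_{i,t}-x_{j,t})/(N-1)$. When the two actions differ, $D_t(x_{i,t}-x_{j,t})=|z_{i,t}|+|z_{j,t}|$. Hence

$$ED_{t+1}^2\le ED_t^2+\omega_t^2-\frac{2\omega_t}{N-1}E\bigl[(|z_{i,t}|+|z_{j,t}|)\mathbf 1\{x_{i,t}\ne x_{j,t}\}\bigr].$$

Let $\Delta_t$ be the sum of $|z_{i,t}|+|z_{j,t}|$ over the pairs of learners whose period $t$ actions differ. Summing over pairs and periods gives $\sum_{t\le6L}\omega_tE\Delta_t\le N^3(w^2+6L\omega_{6L}^2)$. Therefore

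$$\sum_{t=L}^{6L}E\Delta_t\le CN^3L\omega_L. \tag{12}$$

Suppose that $U^r$ occurs and $4L<t\le5L$. The learners cannot all use one and the same action throughout periods $t,t+1,t+2$, since play would then be settled in period $t+2$. There are two possibilities.

- They disagree in some period $s$ among the three. Then $\sum_{i<N}|z_{i,s}|\le\Delta_s$.
- They all switch together between $s$ and $s+1$, for some $s\in\{t,t+1\}$. Then $|z_{i,s}|\le\omega_s$ for every learner.

In either case $|S_t|\le\Delta_t+\Delta_{t+1}+\Delta_{t+2}+2N\omega_{6L}$. By (12), $E[|\bar S^r|\mathbf 1_{U^r}]\le CN^3\omega_L$. With $R=M\omega_L/(4N)$, Markov's inequality gives

$$P(U^r,\ |\bar S^r|>R)\le CN^4/M. \tag{13}$$

*Step 2: A small bias moves the total score.* Given the common draws, a learner's action is nondecreasing in his score. Player N's action is nondecreasing in his last two observations and in $q_r$. By induction on $t$, all actions, observations, and scores are nondecreasing in $r$. Since player $N$ always meets a learner,

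$$S^{r+1}_t-S^r_t\ge\sum_{s<t}\omega_s\bigl(x^{r+1}_{N,s}-x^r_{N,s}\bigr). \tag{14}$$

Fix $r<M$. Call period $s$ a *split* if player $N$ tosses his coin in period $s$ of process $r$ and $q_r<\xi_s\le q_{r+1}$. At a split he plays $B$ in process $r$. In process $r+1$ at least one of his last two observations is $A$, so he plays $A$.

Divide periods $L+1,\ldots,4L$ into $L$ blocks of the form $\{t,t+1,t+2\}$. Call a block *successful* if it contains a split or if process $r$ is settled in period $t+1$. We claim that, given everything before it, a block is successful with probability at least $\kappa/N$.

In process $r$, let $s$ be the first of $t,t+1$ at which some learner has $x_{i,s}\ne y_{N,s-1}$. If there is no such $s$, play is settled in period $t+1$. Otherwise, given $\mathcal F_s$, player $N$ meets such a learner with probability at least $1/(N-1)$. He then tosses his coin in period $s+1$, which is a split with conditional probability $\kappa$. This proves the claim.

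The number of successful blocks therefore stochastically dominates a binomial variable with mean $L\kappa/N=M/N$. By Chebyshev's inequality, it exceeds $M/(2N)$ except with probability at most $4N/M$. On $U^r$ every successful block contains a split. So (14) gives

$$P(U^r,\ \bar S^{r+1}-\bar S^r\le2R)\le4N/M. \tag{15}$$

Let $V_r$ be the event $\{|\bar S^r|\le R<\bar S^{r+1}\}$. By (13) and (15), $P(U^r)\le P(V_r)+CN^4/M$. The events $V_0,\ldots,V_{M-1}$ are disjoint, because $\bar S^r$ is nondecreasing in $r$. One of them has probability at most $1/M$, so some $r<M$ satisfies

$$P(U^r)\le CN^4/M.$$

*Step 3: The bias is undetectable.* The indicators of $U^r$ and $U^0$ are the same function of the matchings, the tie breaking draws, and the first $6L$ coin outcomes, whether used or not. The relative entropy of a $q_r$ coin with respect to a fair one is at most $4(q_r-1/2)^2\le4M^{-8}$. For $6L$ independent coins it is at most $24M^{-2}$.

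Pinsker's inequality bounds total variation by the square root of half the relative entropy. Thus $|P(U^0)-P(U^r)|\le4/M$, and the lemma follows. QED

> [4] Ruling out concentration by a perturbation that is small in total variation is a known device; see Chatterjee (2019). Step 1 is related to the finding of Fudenberg and Takahashi (2011) that privately formed beliefs draw together under stochastic fictitious play. No result from either paper is used.

*Proof of Proposition 2.* (1) Let player $N$ always play $A$. Call a learner *converted* if his last $k$ observations contain no two consecutive $B$'s. The following version of Ellison's doubling construction works from any history.

First alternate player $N$ between learners 1 and 2 for $k$ periods. This converts both.

Given an even number $\ell<N-2$ of designated converts, choose $r=\min\{\ell,N-2-\ell\}$ recruits and run a stage of $k$ periods. In its odd periods, match the converts among themselves. In its even periods, match $r$ converts with the recruits and the remaining converts among themselves. The converts never see two consecutive $B$'s, so by (S) they keep playing $A$. The recruits are converted at the end of the stage.

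Once there are $N-2$ converts, match them among themselves for $k$ periods while player $N$ meets the last learner. Thereafter everyone plays $A$ forever.

The schedule takes $T\le C\ln N$ periods. A stage with $\ell=2^j$ converts uses requests of size at most $2^j$. By Lemma 1(a), the negative logarithm of the probability of the whole schedule is at most

$$k\sum_{j\ge0:\,2^j\le N}2^j\ln(2eN/2^j)+kN\ln4\le CN.$$

Apply this to successive blocks of $T$ periods. The expected number of periods before everyone plays $A$ forever is at most $Te^{CN}$. In particular this number is almost surely finite, and

$$\Gamma\ge(a-b)H-(a-c)Te^{CN}.$$

(2) Fix a pure strategy that first plays $A$ at date $t^*$. Choose $\epsilon\in(0,1/(4k^2)]$ with $2^k(2\epsilon)^{1/(2k)}\le1/2$. Define $K=\lfloor\epsilon N\rfloor$ and $\tau$ as in the proof of Proposition 1.

Let $Q_s$ be the set of learners who saw $A$ in the $k$ periods before $s$. Let $R_s$ be the number of them who see $A$ in period $s$, with $R_s=0$ for $s<1$. By (T),

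$$m_t\le\sum_{s=t-k}^{t-1}R_s. \tag{16}$$

On $\{\tau>s\}$ we have $|Q_s|\le kK$ and $n_s\le K$. If $\tau=t$, some term in (16) is at least $K/k$. Lemma 1(b) and a union bound over subsets of $Q_s$ give

$$P(\tau=t)\le k\,2^{kK}(2\epsilon)^{K/(2k)}\le k2^{-K}.$$

Since $\tau>t^*$, it follows that

$$\sum_t\delta^{t-1}P(\tau\le t)\le\delta^{t^*-1}H^2k2^{-K}.$$

On $\{\tau>s\}$, equation (2) also gives $E(R_s\mid\mathcal F_s)\le2k\epsilon n_s$. Put

$$V=\sum_t\delta^{t-1}E[m_t\mathbf 1\{\tau>t\}],\qquad X=\sum_t\delta^{t-1}Ex_{N,t}.$$

By (16), $V\le2k^2\epsilon(V+X)$, so $V\le X$. Also $X\ge\delta^{t^*-1}$. Therefore (3) yields

$$\Gamma\le X\Bigl[-(b-c)+(a-c)\Bigl(\frac1{N-1}+H^2k2^{-K}\Bigr)\Bigr].$$

This is negative when $N$ is large and $H\le2^{K/4}$. QED

*Proof of Proposition 3.* For the first assertion, fix a pure strategy that first plays $A$ at date $t^*$. Use $m_{t^*+j}\le\min\{2^j,N-1\}$ in (3), and divide the sum at $j=\frac12\log_2N$. This gives

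$$\Gamma\le\delta^{t^*-1}\Bigl[-(b-c)+(a-c)\Bigl(\frac{2\sqrt N}{N-1}+He^{-(\ln N)/(2H)}\Bigr)\Bigr].$$

In the stated range, $He^{-(\ln N)/(2H)}\le1/(2\ln\ln N)$. So $\Gamma<0$ for large $N$.

For the second assertion, let player $N$ play $A$ in period 1, and afterward exactly when he has seen $A$ in one of the last two periods.

Let $O_t$ be the set of players who see $A$ in period $t$, so that $|O_t|=n_t$. Everyone in $O_t$ plays $A$ in periods $t+1$ and $t+2$. Hence $n_t$ is nondecreasing. For $t\ge2$, the number $D_t=|O_{t-1}\setminus O_t|$ satisfies

$$n_{t+1}\ge n_t+D_t,\qquad D_t\le n_t,\qquad E(D_t\mid\mathcal F_t)\ge\frac{n_{t-1}(N-n_t)}N. \tag{17}$$

*The cost.* By (17), $\sum_{t\ge2}E[n_{t-1}(N-n_t)]\le N^2$. Also $\sum_{t\ge2}(n_t-n_{t-1})(N-n_t)\le N^2$. Adding the term for $t=1$ gives $\sum_{t\ge1}E[n_t(N-n_t)]\le3N^2$.

By (2) and the monotonicity of $n_t$,

$$\sum_{t\ge1}P(y_{N,t}=1,\ y_{N,t+1}=0)\le\sum_{t\ge1}\frac{E[n_t(N-n_t)]}{(N-1)^2}\le6.$$

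The sequence $0,y_{N,1},y_{N,2},\ldots$ thus changes value at most 13 times in expectation. After period 1, player $N$ miscoordinates only if the current term and the two preceding terms are not all equal. Each change accounts for at most two such periods, so he miscoordinates at most 27 times in expectation. In every other period he earns at least $b$.

*The delay.* Let $\varphi(n)=\ln(n/(N+1-n))$, which increases from $-\ln N$ to $\ln N$ on $\{1,\ldots,N\}$. For $t\ge2$ and $n_t<N$, (17) gives

$$\varphi(n_{t+1})-\varphi(n_t)\ge\frac{D_t}{2n_t}+\frac{D_t}{2(N-n_t)}.$$

The right side has conditional mean at least $n_{t-1}/(2n_t)$. Moreover, $\varphi(n_t)-\varphi(n_{t-1})\ge1-n_{t-1}/n_t$. Therefore

$$E[\varphi(n_{t+1})-\varphi(n_{t-1})\mid\mathcal F_t]\ge\tfrac12\mathbf 1\{n_t<N\}.$$

The differences on the left sum to at most $4\ln N$. So the number $T^*$ of periods with $n_t<N$ satisfies $ET^*\le1+8\ln N$.

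From period $T^*+1$ on, player $N$ earns $a$. By Jensen's inequality,

$$\Gamma\ge-27\Lambda+(a-b)H(1-1/H)^{1+8\ln N}.$$

The last term increases in $H$. At $H=9\ln N/\ln\ln N$ it equals $(\ln N)^{1/9+o(1)}$, which tends to infinity. QED

## REFERENCES

Benaïm, M., and Weibull, J. (2003). "Deterministic Approximation of Stochastic Evolution in Games," *Econometrica* **71**, 873–903.

Centola, D., Becker, J., Brackbill, D., and Baronchelli, A. (2018). "Experimental Evidence for Tipping Points in Social Convention," *Science* **360**, 1116–1119.

Chatterjee, S. (2019). "A General Method for Lower Bounds on Fluctuations of Random Variables," *Ann. Probab.* **47**, 2140–2171.

Ellison, G. (1997). "Learning from Personal Experience: One Rational Guy and the Justification of Myopia," *Games Econ. Behav.* **19**, 180–210.

Fudenberg, D., and Kreps, D. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

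Fudenberg, D., and Takahashi, S. (2011). "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play," *Games Econ. Behav.* **71**, 100–120.

Oyama, D., Sandholm, W., and Tercieux, O. (2015). "Sampling Best Response Dynamics and Deterministic Equilibrium Selection," *Theoret. Econ.* **10**, 243–281.

Pittel, B. (1987). "On Spreading a Rumor," *SIAM J. Appl. Math.* **47**, 213–223.

Sandholm, W. (2001). "Almost Global Convergence to $p$-Dominant Equilibrium," *Int. J. Game Theory* **30**, 107–116.

Schipper, B. (2022). "Strategic Teaching and Learning in Games," *Amer. Econ. J.: Microeconomics* **14**(3), 321–352.

Shah, V., and Marden, J. (2026). "On the Fragility of Efficiency: Uncoupled Learning with a Deviant," arXiv:2610.06548.

Vundurthy, B., Kanellopoulos, A., Gupta, V., and Vamvoudakis, K. (2021). "Intelligent Players in a Fictitious Play Framework," arXiv:2110.05939.

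Wyse, S., and Foxall, E. (2024). "Opinion Response Functions Are Key to Understanding Tipping of Social Conventions," arXiv:2407.20451.
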